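# A Short Proof of Stable Dictionary Recovery under the Lower Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a dictionary have $m$ unit norm columns and a lower restricted isometry bound of order $2k$, where $k<m$. Then $k\binom mk^2$ suitably chosen $k$-sparse samples determine it up to permutation, scaling and an error linear in the noise, provided the noise is small. We give a short elementary proof of this known theorem. Each column of a competing dictionary is labelled by its largest coefficient in the true one, and an averaging argument shows that the labels form a permutation.

**Index Terms**

Dictionary learning, sparse coding, identifiability, stability, restricted isometry property

## I. Introduction

Suppose noisy data are generated from $k$-sparse codes by a dictionary $A$, and a second dictionary $B$ of the same size fits them equally well. Hillar and Sommer [2], extending Aharon, Elad and Bruckstein [3], settled the noiseless case: for suitable codes, $B$ is a permuted and rescaled copy of $A$ whenever $A$ is injective on $k$-sparse vectors. The main theorem of the manuscript [1] is the corresponding statement for small noise. Its difficulty is that nothing is assumed about $B$, whose columns may be arbitrarily close to dependent. The recent identifiability theorems in [5], [6], by contrast, place conditions on both dictionaries.

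Earlier proofs meet this difficulty by comparing the subspaces that the columns span. The argument in [1] is an induction on $k$ using the gap metric and Friedrichs angles, and two of its steps are marked as unfinished. The simplest complete proof known to us is that of Garfinkle and Hillar [4], who prove a more general theorem. They replace the induction by a count of incidences. They still need a distance between subspaces and two cited facts about it, a bound on the distance to an intersection of subspaces drawn from the theory of alternating projections, and a separate treatment of $k=1$.

The proof below works with single columns. We write each column of $B$ approximately as a sparse combination of columns of $A$, in several ways, and label it by the position of the largest coefficient that appears. One inequality, (6), then shows both that the labels form a permutation and that all other coefficients are small. The proof treats all $k$ at once, uses no distances or angles between subspaces, and relies only on elementary linear algebra.

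The Vandermonde codes and the pigeonhole step come from [2], and their noisy form from [1]. Our averaging step is a relative of the incidence count in [4]. Comparing two sparse codes of one vector through a restricted isometry bound is standard in compressed sensing; see [7], [8]. What we add is the labelling, which makes the subspace geometry unnecessary. Section III contains the whole proof. Section IV shows that the labelling also works in the more general setting of [4].

## II. Definitions

Write $[m]=\{1,\dots,m\}$, and let $\binom{[m]}k$ be the family of its $k$-element subsets. The $p$th column of $A$ is $A_p=Ae_p$, and the $p$th entry of a vector $x$ is $x(p)$. The space of vectors vanishing outside $S$ is $\mathbb R^S$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Throughout, $P$ denotes a permutation matrix and $D$ an invertible diagonal matrix.

**Definition 1:** Let $\alpha\in(0,1]$. A matrix $A$ satisfies the *$(\ell,\alpha)$-lower-RIP* if $\|Ax\|_2\ge\alpha\|x\|_2$ for every $\ell$-sparse $x$.

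**Definition 2:** A matrix $B\in\mathbb R^{n\times m}$ *$\varepsilon$-fits* the dataset $Y=\{y_1,\dots,y_N\}$ if there are $k$-sparse $b_i\in\mathbb R^m$ with $\|y_i-Bb_i\|_2\le\varepsilon$ for all $i$.

## III. Robust Deterministic Uniqueness Theorem

**Definition 3:** The dataset $Y$ has a *$C$-stable sparse representation* at noise level $\varepsilon$ if the following holds. Whenever $A',B\in\mathbb R^{n\times m}$ both $\varepsilon$-fit $Y$ and $A'$ has unit norm columns, there are $P$ and $D$ with $\|(A'-BPD)e_p\|_2\le C\varepsilon$ for all $p\in[m]$.

Theorem 1 of [1] asserts this property for some $C$ and all small enough $\varepsilon$, assuming $k\le n<m$. The version below specifies $C$ and the range of $\varepsilon$, and allows any $n$.

**Theorem 1:** Fix $1\le k<m$. There are $N=k\binom mk^2$ $k$-sparse vectors $a_i\in\mathbb R^m$ and a number $\delta>0$, depending only on $m$ and $k$, with the following property. Let
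$$\alpha\in(0,1],\qquad C=\frac{16k}{\alpha\delta},\qquad 0\le\varepsilon<\frac2C .$$
Suppose that $A\in\mathbb R^{n\times m}$ satisfies the $(2k,\alpha)$-lower-RIP, that its columns have norm at most $1$, and that $\|y_i-Aa_i\|_2\le\varepsilon$ for all $i$. Then for every $B\in\mathbb R^{n\times m}$ that $\varepsilon$-fits $Y=\{y_1,\dots,y_N\}$ there are $P$ and $D$ with
$$\|(A-BPD)e_p\|_2\le C\varepsilon/4\quad\text{for all }p\in[m].\tag{1}$$
If the columns of $A$ have unit norm, then $Y$ has a $C$-stable sparse representation at noise level $\varepsilon$.

**Corollary 1 (Theorem 1 of [2]):** Let $A,B\in\mathbb R^{n\times m}$, with $A$ injective on $k$-sparse vectors. If $Aa_i=Bb_i$ for all the $a_i$ above and some $k$-sparse $b_i$, then $A=BPD$ and $b_i=PDa_i$ for some $P$ and $D$.

*Proof:* Scale $A$ and $B$ by a common factor so that the columns of $A$ have norm at most $1$. By compactness, $A$ satisfies a $(2k,\alpha)$-lower-RIP for some $\alpha$. Now (1) with $\varepsilon=0$ gives $A=BPD$. Hence $Aa_i=A(PD)^{-1}b_i$, and injectivity gives $b_i=PDa_i$. ∎

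*Proof of Theorem 1:* For each $S\in\binom{[m]}k$, place the vectors $(t,t^2,\dots,t^k)$, for $t=1,\dots,k\binom mk$, in the coordinates $S$. These are the $a_i$. By the Vandermonde determinant, any $k$ of them with the same support $S$ form a basis $\{a_i:i\in I\}$ of $\mathbb R^S$. There are finitely many such bases, and all norms on $\mathbb R^k$ are equivalent. So there is one $\delta>0$ such that each of these bases satisfies
$$\Big\|\sum_{i\in I}c_ia_i\Big\|_\infty\ge\delta\|c\|_1\quad\text{for all }c.\tag{2}$$
Put $\eta=2\varepsilon/\delta$. Then $2k\eta/\alpha=C\varepsilon/4<1/2$, and in particular $\eta<\alpha/2$.

Let $B$ $\varepsilon$-fit $Y$ with codes $b_i$, so that $\|Aa_i-Bb_i\|_2\le2\varepsilon$. Fix $S\in\binom{[m]}k$. By the pigeonhole principle, some $k$ of the $a_i$ with support $S$ have their $b_i$ in a common space $\mathbb R^{\pi(S)}$, where $\pi(S)\in\binom{[m]}k$. Let $T_S:\mathbb R^S\to\mathbb R^{\pi(S)}$ be the linear map sending these $a_i$ to their $b_i$. Expanding $x=\sum c_ia_i$ in this basis and using (2), we get
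$$\|Ax-BT_Sx\|_2\le2\varepsilon\|c\|_1\le\eta\|x\|_\infty\quad\text{for all }x\in\mathbb R^S.\tag{3}$$
If $T_Sx=0$, then $\alpha\|x\|_2\le\|Ax\|_2\le\eta\|x\|_\infty$, which forces $x=0$. So $T_S$ is invertible. By (3), the vectors $x_{S,j}=T_S^{-1}e_j$, for $j\in\pi(S)$, satisfy the hypothesis of Lemma 1 below. The lemma gives (1).

Now let $A$ have unit norm columns, and let $A'$ and $B$ be as in Definition 3. Apply (1) to each of them. After reordering their columns, we have nonzero scalars $d_p'$ and $d_p$ such that $d_p'A_p'$ and $d_pB_p$ both lie within $C\varepsilon/4<1/2$ of $A_p$. Since $A_p$ and $A_p'$ are unit vectors, $|d_p'|\ge1/2$. Therefore
$$\Big\|A'_p-\frac{d_p}{d'_p}B_p\Big\|_2\le\frac{C\varepsilon/2}{|d_p'|}\le C\varepsilon.\qquad\blacksquare$$

**Lemma 1 (Main Lemma):** Let $1\le k<m$ and $A,B\in\mathbb R^{n\times m}$, where $A$ satisfies the $(2k,\alpha)$-lower-RIP and has columns of norm at most $1$. Let $0\le\eta<\alpha/2$. Suppose that for each $S\in\binom{[m]}k$ there are a set $\pi(S)\in\binom{[m]}k$ and nonzero vectors $x_{S,j}\in\mathbb R^S$ such that
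$$\|Ax_{S,j}-B_j\|_2\le\eta\|x_{S,j}\|_\infty\quad\text{for all }j\in\pi(S).\tag{4}$$
Then there are $P$ and $D$ with $\|(A-BPD)e_p\|_2\le2k\eta/\alpha$ for all $p\in[m]$.

*Proof of Lemma 1:*

*Step 1: Label the columns of $B$.* If $j$ lies in no $\pi(S)$, choose its label $\sigma(j)\in[m]$ arbitrarily. Otherwise, among all entries of the vectors $x_{S,j}$ with this $j$, choose one of largest absolute value. Call the vector containing it $z_j$, and call its position $\sigma(j)$. Divide $B_j$ and all the $x_{S,j}$ by this entry, which affects neither (4) nor the conclusion. Now $z_j(\sigma(j))=1$, and every $x_{S,j}$ has $\|x_{S,j}\|_\infty\le1$.

For $j\in\pi(S)$, the difference $z_j-x_{S,j}$ is $2k$-sparse, so
$$\alpha\|z_j-x_{S,j}\|_2\le\|Az_j-B_j\|_2+\|B_j-Ax_{S,j}\|_2\le2\eta.\tag{5}$$
Since $x_{S,j}$ vanishes outside $S$, it follows that
$$|z_j(q)|\le2\eta/\alpha<1\quad\text{whenever }j\in\pi(S)\text{ and }q\notin S.\tag{6}$$

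*Step 2: The labels form a permutation.* Because $z_j(\sigma(j))=1$, inequality (6) shows that $j\in\pi(S)$ implies $\sigma(j)\in S$. Thus $\pi(S)\subseteq\sigma^{-1}(S)$, and so $|\sigma^{-1}(S)|\ge k$ for every $S\in\binom{[m]}k$. The $m$ numbers $|\sigma^{-1}(p)|$ have mean $1$. If they were not all equal then, as $k<m$, the $k$ smallest would sum to less than $k$, a contradiction. Hence $\sigma$ is a permutation, and $\pi(S)=\sigma^{-1}(S)$ for all $S$.

*Step 3: The other coefficients are small.* Fix $j$ and put $p=\sigma(j)$. For each $q\ne p$, some $S\in\binom{[m]}k$ contains $p$ but not $q$. Step 2 gives $j\in\pi(S)$, so $z_j$ is defined and $|z_j(q)|\le2\eta/\alpha$ by (6). Thus $z_j-e_p$ has at most $k-1$ nonzero entries, each of size at most $2\eta/\alpha$, and
$$\|A_p-B_j\|_2\le\|A(e_p-z_j)\|_2+\|Az_j-B_j\|_2\le(k-1)\frac{2\eta}\alpha+\eta\le\frac{2k\eta}\alpha .$$
Take $Pe_p=e_{\sigma^{-1}(p)}$, and let $D$ record the rescalings of Step 1. ∎

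## IV. Can N be smaller?

Garfinkle and Hillar [4] showed that far fewer supports suffice, and that $B$ may have extra columns. The same labelling proves their dictionary recovery theorem, with a different constant and noise threshold. This section is not needed for Theorem 1.

**Theorem 2 (cf. Theorem 1 of [4]):** Let $\bar m\ge k$, $\delta>0$ and $\alpha\in(0,1]$. Let $\mathcal H\subseteq\binom{[m]}k$ be such that each $p\in[m]$ lies in exactly $r\ge1$ members of $\mathcal H$, and these members intersect in $\{p\}$. Assume that:

- for each $S\in\mathcal H$, the codes $a_i$ include more than $(k-1)\binom{\bar m}k$ vectors in $\mathbb R^S$, any $k$ of which satisfy (2);
- $A\in\mathbb R^{n\times m}$ has columns of norm at most $1$, and $\|Ax\|_2\ge\alpha\|x\|_2$ whenever $x\in\mathbb R^{S\cup S'}$ with $S,S'\in\mathcal H$;
- $B\in\mathbb R^{n\times\bar m}$ and $k$-sparse $b_i$ satisfy $\|Aa_i-Bb_i\|_2\le2\varepsilon$ for all $i$, where $\varepsilon<\alpha\delta/4$.

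Then $\bar m\ge m$, and at least $m-(r-1)(\bar m-m)$ columns of $A$ lie within $4k\varepsilon/(\alpha\delta)$ of nonzero multiples of distinct columns of $B$.

*Proof of Theorem 2:* Put $\eta=2\varepsilon/\delta<\alpha/2$. As before, the pigeonhole principle gives, for each $S\in\mathcal H$, a set $\pi(S)\in\binom{[\bar m]}k$ and an invertible $T_S$ satisfying (3). Step 1 applies unchanged, so $j\in\pi(S)$ implies $\sigma(j)\in S$. Each $j$ therefore lies in $\pi(S)$ for at most $r$ sets $S$. Call $j$ *full* if this number is $r$, and let $f$ count the full indices. Then
$$mr=k|\mathcal H|\le fr+(\bar m-f)(r-1)\le\bar mr .$$
This gives $\bar m\ge m$ and $f\ge m-(r-1)(\bar m-m)$. A full $j$ lies in $\pi(S)$ for every $S\in\mathcal H$ containing $\sigma(j)$, and these sets intersect in $\{\sigma(j)\}$. So Step 3 puts a nonzero multiple of $B_j$ within $2k\eta/\alpha$ of $A_{\sigma(j)}$.

It remains to rule out two full indices $j\ne j'$ with the same label $p$. We use the original, unscaled $B$. Fix $S_0\in\mathcal H$ containing $p$, and choose a nonzero $b\in\operatorname{Span}\{e_j,e_{j'}\}$ with $(T_{S_0}^{-1}b)(p)=0$. The nonzero vectors $T_S^{-1}b$, for $p\in S\in\mathcal H$, satisfy (4) with $Bb$ in place of $B_j$. Apply Step 1 to them. By (5), all of them are nonzero at the position of the largest entry. That position lies in every $S\in\mathcal H$ containing $p$, so it is $p$. This contradicts the choice of $b$. ∎

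For $k<m=\bar m$, one may take $\mathcal H$ to be the $m$ cyclic intervals of length $k$. Theorem 2 then gives (1), so Theorem 1 also holds with the sample size $N=m\big[(k-1)\binom mk+1\big]$ found in [4].
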